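# Binary Classification under Local Label Differential Privacy with Many Labels per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Local label differential privacy protects the labels of a dataset whose features are public. Its minimax theory assumes one label per person, although the ratings and clicks that motivate it come many to a person. We study $n$ users who each hold $m$ examples and have one privacy budget $\epsilon\le1$ for all their labels. Under the margin assumption, we determine the value of the additional labels up to logarithmic factors. We show that:

1. For the hardest classes of VC dimension $d$, the required number of users first falls like $1/m$ and then stalls. It drops abruptly to $d/\epsilon^2$ once one user holds enough data to learn alone. With no margin assumption, additional labels are useless before this drop.
2. For Hölder regression functions and arbitrary feature distributions, the minimax excess risk has four phases in $m$: gain, plateau, gain, plateau. One round of messages attains all four.
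3. No value of $m$ permits consistency when $\epsilon=O(n^{-1/2})$.

The lower bounds cover all sequentially interactive protocols, including those that inspect every feature before choosing their mechanisms.

## 1 Introduction

Differential privacy limits what a released computation reveals about one person. In its local form, people randomize their own data and need not trust the server. Label differential privacy (Chaudhuri & Hsu, 2011; Ghazi et al., 2021a) protects only the responses. It suits recommendation and advertising, where a platform knows what it displayed and the sensitive information is the reaction.

For one binary label per user, Xu et al. (2023) analyzed randomized response (Warner, 1965) under the margin assumption. They treated VC-type classes and Hölder regression functions. In both cases, their bounds replace the sample size $n$ by a quantity of order $n\epsilon^2$. Zhao et al. (2025) and Chua et al. (2026) obtained rates for further problems, again with one label per user. In the motivating applications, however, a user has many labels. Randomizing one of them gives effective sample size $n\epsilon^2$. Dividing the budget among all $m$ gives only $n\epsilon^2/m$. Neither approach benefits from the additional data.

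User-level local privacy has been studied when the whole record is private (Acharya et al., 2023b; Kent et al., 2024; Zhao et al., 2024). Kent et al. found saturation as $m\to\infty$, as well as a transition for sparse means that is the closest precedent for our abrupt drop. Ghazi et al. (2021b) showed that few users can suffice for private learning when each has sufficiently many examples. Lower bounds for private features do not apply to label privacy. With public features, the server can decide which label to request, or tailor a joint question about all labels to the features it sees.

We solve the user-level problem in both settings of Xu et al., up to logarithms. Theorem 1 gives a protocol for every VC class containing the Bayes rule, with a matching lower bound for decision stumps. Theorem 2 gives the minimax rate over their Hölder model for every $m$. The principal new lower-bound argument, Lemma 2, shows that an arbitrary private question about many labels can be no more useful than a question about one well-chosen label. This persists until a user could identify the classifier alone.

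Section 2 describes the model. Section 3 treats VC classes, and Section 4 treats Hölder classes. All proofs are in the Appendix.

### 1.1 Notation

Throughout, $0<\epsilon\le1$ and
$$N=n\epsilon^2,\qquad L=\log(enm),\qquad \kappa=\frac{e^\epsilon-1}{e^\epsilon+1}\asymp\epsilon .$$
Positive constants $c,C$ may change between lines. They depend only on the margin parameters and, in Section 4, the Hölder parameters and input dimension. "With high probability" (w.h.p.) means with probability at least $1-e^{-kL}$, where any fixed $k$ can be obtained by adjusting the constants. Union bounds over polynomially many events in $nm$ are therefore harmless. We assume the usual measurability conditions.

## 2 Preliminaries

### 2.1 Binary Classification

Let $(X,Y)\sim P$, where $Y\in\{-1,1\}$ and $X$ has an unknown law $\mu$. Put $r(x)=\mathbb E[Y\mid X=x]$, and let $f^*$ be a Bayes rule. The excess risk of a classifier $f$ on a set $U$ is
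$$\mathcal E_U(f)=\int_U|r|\,\mathbf 1\{f\ne f^*\}\,d\mu .$$
We write $\mathcal E(f)$ when $U$ is the whole space.

**Assumption 1 (margin).** For known $c_0\ge1$ and $0\le\gamma<\infty$, we have $\mu(|r|\le s)\le c_0s^\gamma$ for all $s>0$.

The case $\gamma=0$ imposes no restriction.

### 2.2 Function Classes

A class of sets has *complexity* $D\ge1$ if it picks out at most $(k+1)^D$ subsets from any $k$ points. By Sauer's lemma, VC dimension $d$ implies complexity $d$. A fixed Boolean combination of $J$ such sets has complexity $Jd$.

Let $P_M$ be the empirical law of $M\le nm$ independent examples, and fix $\omega(x,y)\in[-1,1]$. For a class of complexity $D$, w.h.p. every set $A$ in the class satisfies
$$|(P_M-P)(\omega\mathbf 1_A)|\le C\left(\sqrt{P(|\omega|\mathbf 1_A)\frac{DL}{M}}+\frac{DL}{M}\right).\tag{1}$$
For $\omega=1$, this is the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For general $\omega$, apply that case to $A\cap\{\pm\omega>s\}$ and integrate over $s\in(0,1)$.

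Following Xu et al., let $\mathcal P_{\gamma,\beta}$ contain the distributions on $[0,1]^p\times\{-1,1\}$ that satisfy Assumption 1 and whose regression function lies in the $\beta$-Hölder ball of a fixed radius. We take the radius to be at least a constant depending on $\beta,p$. There is no condition on $\mu$. On any cube of side $h$, the function $r$ is within $Ch^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$.

### 2.3 User-Level Local Label Differential Privacy

Each of $n$ users holds $m$ examples, and all $nm$ examples are independent with law $P$. The server sees every feature and knows its owner.

**Definition 1.** At each step of a *private protocol*, the server selects a user who has not yet spoken and a kernel $Q$ satisfying
$$Q(B\mid y)\le e^\epsilon Q(B\mid y')\qquad\text{for all measurable }B\text{ and all }y,y'\in\{-1,1\}^m .$$
The user applies $Q$ to their label vector and sends the result. Both selections may depend on all features, earlier messages and the server's randomness. The protocol has *one round* if they do not depend on earlier messages.

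Randomized response applied to $v\in[-1,1]$ is a random sign with mean $\kappa v$. It satisfies Definition 1 for any function $v$ of the user's data. In every protocol below, each user sends at most one such sign, so privacy is immediate.

## 3 Private Learning of VC Classes

### 3.1 Effect of User-Level Privacy

Our first lemma controls information through the largest number of examples that a user has at one location. Its proof uses the orthogonality method of Acharya et al. (2023a), conditionally on the features.

**Lemma 1.** Let $0<\tau\le1/3$ and $dw\le1$. For $\sigma\in\{-1,1\}^d$, let $P_\sigma$ put mass $w$ at each of $x_1,\dots,x_d$, with $r(x_j)=\tau\sigma_j$. Put the remaining mass at another point $x_0$, with $r(x_0)=-1$. Let $k_j$ count one user's examples at $x_j$, and set
$$\Lambda=\mathbb E\exp\Big(5\tau^2\max_{1\le j\le d}k_j\Big)-1 .$$
There is an absolute $c_1>0$ such that, if $N\min\{1,\Lambda\}\le c_1d$, every private protocol has expected excess risk at least $dw\tau/4$ under some $P_\sigma$. Moreover,
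$$\Lambda\le\min\Big\{d\big(e^{10\tau^2mw}-1\big),\ e^{5\tau^2(\log d+2mw)}-1\Big\}.\tag{2}$$

In this family, a user can average repeated labels at one location. The next family prevents such averaging. Let $K=2^d$. On $\{0,1\}^K\cup\{x_0\}$, define the *decision stumps*
$$h_\theta(x)=2x_\theta-1\ \text{ for }x\in\{0,1\}^K,\qquad h_\theta(x_0)=-1,\qquad 1\le\theta\le K .$$
This class has VC dimension $d$.

**Lemma 2.** Let $0<\nu\le1$ and $0<s,b\le1/2$. Under $P_\theta$, let $X=x_0$ with probability $1-\nu$. Otherwise, let its coordinates be independent Bernoulli$(b)$ variables. Set $r(x_0)=-1$ and $r=sh_\theta$ elsewhere. If
$$m\nu s^2b\le d/60\qquad\text{and}\qquad Ns^2b\le d/180,$$
then every estimate obtained from a private protocol satisfies
$$\frac1K\sum_\theta \mathbb P_\theta(\hat\theta=\theta)\le Cn^2e^{-d/11}.$$

The conditions constrain $m$ and $N$ separately. They do not constrain their product.

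### 3.2 Private Classifiers

Let $\mathcal H$ have VC dimension $d\ge1$. Assume that $f^*\in\mathcal H$ and that Assumption 1 holds. Fix a target $\alpha\in(0,1)$ with $nm\ge1/\alpha$, and put $t=\alpha^{1/(1+\gamma)}$.

We use three procedures. The first selects one label per user by importance weighting, a standard device in active learning (Beygelzimer et al., 2009).

**Lemma 3.** Let a set $U$ and a number $a\ge\alpha$ be given, with $\int_U(|r|\vee t)^{-1}d\mu\le a$. If
$$N\ge CL^3\,\frac d\alpha\Big(a+\frac1{mt}\Big),$$
then a private protocol returns $h\in\mathcal H$ with $\mathcal E_U(h)\le\alpha$ w.h.p.

The second procedure runs on one user's clean data. It learns accurately outside a small region on which it abstains. Abstention as a source of fast rates appears in Bousquet & Zhivotovskiy (2021), and we borrow the isolation of disagreement regions from Hanneke (2025).

For $u\in[t,1]$, let $J=\lceil2c_04^\gamma u^{1+\gamma}/\alpha\rceil+1$. Let $\mathcal U$ consist of unions of at most $J$ sets $\{h\ne h'\}$ with $h,h'\in\mathcal H$.

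**Lemma 4.** Suppose a given measure $\hat\mu$ satisfies
$$|\hat\mu(A)-\mu(A)|\le(\mu(A)+\alpha)/2\tag{3}$$
for all $A=\{h\ne h'\}\setminus U$ with $h,h'\in\mathcal H$ and $U\in\mathcal U$. From $\lceil CL^2d/(u\alpha)\rceil\le m$ clean examples, one can compute $h\in\mathcal H$ and $U\in\mathcal U$ such that, w.h.p.,
$$\mathcal E_{U^c}(h)\le\alpha,\qquad\mu(U)\le Cu^\gamma,\qquad\int_U|r|\,d\mu\le Cu^{1+\gamma}.$$

Different users obtain different outputs, and each sends only one noisy bit. The third procedure recovers their consensus. It combines voting among classifiers (Papernot et al., 2017) with multiplicative weights (Hardt & Rothblum, 2010).

**Lemma 5.** Suppose each user computes $\lceil CL^3\rceil$ sets by applying a fixed rule to disjoint, equally sized blocks of their data. Suppose the rule takes values in a class of complexity $D$, and let $q(x)$ be the probability that its output contains $x$. If $N\ge CDL^3$ and $nm\ge CDL^2/\alpha$, then a private protocol returns $\hat A$ such that, w.h.p.,
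$$\{q\ge3/4\}\subseteq\hat A\subseteq\{q\ge1/4\}$$
outside a set of mass at most $\alpha$.

### 3.3 The Required Number of Users

With $t=\alpha^{1/(1+\gamma)}$, define
$$m_*=\frac d{t\alpha},\qquad u_m=\min\Big\{1,\max\Big\{t,\frac d{m\alpha}\Big\}\Big\},\qquad \Psi(m)=\frac{m_*}m+\frac d{t^2}+\frac{d\,u_m^{\gamma-1}}\alpha .$$
Up to logarithms, $m_*$ is the non-private sample complexity. A protocol *learns $\mathcal H$ to accuracy $\alpha$* if its expected excess risk is at most $\alpha$ whenever Assumption 1 holds and $\mathcal H$ contains a Bayes rule.

**Theorem 1.** Let $0<\alpha\le24^{-(1+\gamma)}$.

*Upper bound.* Every class of VC dimension $d$ can be learned to accuracy $\alpha$ by a private protocol if either

- $n\epsilon^2\ge CL^C\,\Psi(m)$, or
- $m\ge CL^5m_*$ and $n\epsilon^2\ge CL^3d$.

*Lower bound.* Suppose $d\ge C\log(1/(\alpha\epsilon))$. Any private protocol that learns the decision stumps to accuracy $\alpha$ satisfies $n\epsilon^2\ge cd$. If $m\le cm_*$, it also satisfies
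$$n\epsilon^2\ge c\,\Psi(m).$$

At $m=1$, this recovers the rate of Xu et al. For larger $m$, the theorem has three consequences, stated up to logarithms.

**A plateau.** For $\gamma\le1$, the required value of $n\epsilon^2$ falls like $1/m$ until $m=t^{-\gamma}$. It then remains at $d/t^2$ until $m=m_*$. For $\gamma=0$, nearly $d/\alpha^2$ labels per user are no better than one.

**A second descent.** For $\gamma>1$, the plateau has height $d/\alpha$ and covers $1/t\le m\le d/\alpha$. The requirement then falls like $m^{1-\gamma}$ until $m=m_*$. For $\gamma>2$, this is faster than $1/m$.

**An abrupt drop.** For every $\gamma$, the requirement falls from $d/t^2$ to $d$ while $m$ changes by only a polylogarithmic factor near $m_*$.

The plateau heights agree with the worst-case label complexities of active learning (Hanneke & Yang, 2015). Active-learning lower bounds do not imply ours, because a private message may depend jointly on all $m$ labels.

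## 4 Private Learning with Smooth Regression Functions

Smoothness lets a user average labels at nearby features, which replaces the abrupt drop by a gradual improvement. Put $\rho=p/\beta$ and
$$t_*=\max\left\{(Nm)^{-\frac1{2+\gamma+\rho}},\ \min\Big\{N^{-\frac1{2+\rho}},(Nm)^{-\frac1{2+\gamma+2\rho}}\Big\},\ N^{-\frac1\rho}\right\}.$$

**Theorem 2.** For every $\beta>0$, $\gamma\ge0$, $m\ge1$ and $N\ge1$,
$$\frac{c\,t_*^{1+\gamma}}{\log^{1+\gamma}(eN)}\ \le\ \inf_{\text{private protocols}}\ \sup_{P\in\mathcal P_{\gamma,\beta}}\mathbb E\,\mathcal E(\hat f)\ \le\ C\,t_*^{1+\gamma}\log^C(en).$$
The upper bound is attained in one round.

The four phases are as follows.

| Labels per user | Minimax excess risk, up to logarithms |
|---|---|
| $m\le N^{\gamma/(2+\rho)}$ | $(Nm)^{-(1+\gamma)/(2+\gamma+\rho)}$ |
| $N^{\gamma/(2+\rho)}\le m\le N^{(\gamma+\rho)/(2+\rho)}$ | $N^{-(1+\gamma)/(2+\rho)}$ |
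| $N^{(\gamma+\rho)/(2+\rho)}\le m\le N^{(2+\gamma+\rho)/\rho}$ | $(Nm)^{-(1+\gamma)/(2+\gamma+2\rho)}$ |
| $m\ge N^{(2+\gamma+\rho)/\rho}$ | $N^{-(1+\gamma)/\rho}$ |

The first rate equals the lower bound of Xu et al. for $nm$ users with one label each. In this phase, protecting a user's entire label vector costs only logarithmically more than protecting individual labels. The second rate is the active-learning rate for unrestricted marginals (Locatelli et al., 2017). In the third phase, averaging within a user becomes useful. The fourth reflects the number of bits needed to describe the classifier.

The lower bound stays positive whenever $N$ is bounded, regardless of $m$. Thus additional labels cannot overcome the $n^{-1/2}$ privacy threshold identified by Xu et al.

Both theorems concern statistical complexity. The protocols use known model parameters, and we do not claim computational efficiency. The lower bounds allow interaction but assume that each user speaks once.

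## A Appendix

We repeatedly use $(e^\epsilon-1)^2\le3\epsilon^2$. If a step of a protocol is infeasible or exhausts its allotted users, the protocol stops with an arbitrary output.

### Proof of Lemma 1

Take $\sigma$ uniformly at random. Let $T$ comprise the features, the server's randomness and the messages. Put $I_j=I(\sigma_j;T)$.

At any step, any two conditional message laws have density ratio in $[e^{-\epsilon},e^\epsilon]$. Their KL divergence is therefore at most $3\epsilon^2$. The features are independent of $\sigma$, so the chain rule gives
$$\sum_jI_j\le I(\sigma;T)\le3N .$$

For a second bound, fix $\sigma$, the features, the server's randomness and the past. Let $M_\sigma$ be the next message law, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. Let $1+\phi_j$ be the likelihood ratio of the speaking user's labels under $\sigma^j$ against $\sigma$.

The functions $\phi_j$ depend on disjoint groups of labels. Under $\sigma$, they are centered and orthogonal, with
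$$\mathbb E\phi_j^2=\Big(1+\frac{4\tau^2}{1-\tau^2}\Big)^{k_j}-1\le e^{5\tau^2k_j}-1 .$$
The density $g(y,z)=\frac{dQ(\cdot\mid y)}{dM_\sigma}(z)$ has variance at most $3\epsilon^2$ in $y$, and
$$\frac{dM_{\sigma^j}}{dM_\sigma}(z)-1=\mathbb E_\sigma[g(Y,z)\phi_j(Y)].$$
Bessel's inequality, $\mathrm{KL}\le\chi^2$ and $dM_{\sigma^j}/dM_\sigma\ge e^{-1}$ yield
$$\sum_j\mathrm{KL}(M_\sigma\|M_{\sigma^j})\le3e\epsilon^2\big(e^{5\tau^2\max_jk_j}-1\big).$$
Sum over users and average over features. The resulting divergences between the laws of $T$ sum to at most $3eN\Lambda$. Since $I_j\le I(\sigma_j;T\mid\sigma_{-j})$, convexity of KL gives $\sum_jI_j\le3eN\Lambda$.

For small $c_1$, the average of $I_j$ is thus at most $1/8$. By Pinsker's inequality, any estimate of $\sigma_j$ errs with probability at least $1/2-\sqrt{I_j/2}$. The average error probability is at least $1/4$, and each error costs $w\tau$.

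For the first bound in (2), replace the maximum of $e^{5\tau^2k_j}-1$ by the sum and use the binomial moment generating function. For the second, use $\mathbb Ee^{\max_jk_j}\le de^{2mw}$ and Jensen's inequality with $5\tau^2\le1$. ∎

### Proof of Lemma 2

Introduce a reference law $P_0$ with the same features and the same label at $x_0$. Away from $x_0$, its label is independent of the feature and has mean $r_0=s(2b-1)$.

Condition on which examples equal $x_0$. User $i$ has $m_i$ other examples. Write $x_{i\theta}\in\{0,1\}^{m_i}$ for their $\theta$-th coordinates. These vectors are independent over both $i$ and $\theta$.

**Step 1: a fixed question.** Let $\mathcal G_i$ contain all functions $g:\{-1,1\}^{m_i}\to[e^{-\epsilon},e^\epsilon]$ with $\mathbb E_0g=1$. Let $\ell_g(x)$ be the mean of $g$ when the labels are independent with means $s(2x_j-1)$. Then $\ell_g\in[e^{-1},e]$.

The likelihood ratio of one label factors as
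$$\frac{1+s(2x-1)y}{1+r_0y}=1+\varrho\,\xi(x)\psi(y),\qquad\varrho^2=\frac{4s^2b(1-b)}{1-r_0^2}\le6s^2b,$$
where
$$\xi(x)=\frac{x-b}{\sqrt{b(1-b)}},\qquad\psi(y)=\frac{y\sqrt{1-r_0^2}}{1+r_0y}.$$
Both functions have mean zero and variance one under $P_0$. Expanding $g$ in the orthonormal basis $\prod_{j\in A}\psi(y_j)$ gives
$$\ell_g(x)=\langle\hat g,\Phi(x)\rangle,\qquad\Phi_A(x)=\varrho^{|A|}\prod_{j\in A}\xi(x_j).$$
Consequently,
$$\mathbb E\,\ell_g(x_{i\theta})^2\le1+3\epsilon^2\varrho^2,\qquad\|\hat g\|_2\le e,\qquad\mathbb E\|\Phi(x_{i\theta})\|_2^2=(1+\varrho^2)^{m_i}.\tag{4}$$
The first bound is an instance of the tensorization of maximal correlation (Witsenhausen, 1975). It does not involve $m_i$, but it requires $g$ to be independent of the feature coordinates.

**Step 2: questions chosen after seeing the features.** Define
$$F=\sup_{g_i\in\mathcal G_i,\ i\le n}\ \frac1K\,\#\Big\{\theta:\sum_i\log\ell_{g_i}(x_{i\theta})\ge d/5\Big\}.$$
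Bound each indicator by the 1-Lipschitz ramp $z\mapsto\min\{1,(z-d/5+1)_+\}$. For fixed $g_1,\dots,g_n$, Markov's inequality and (4) bound the mean of this ramp by $\exp(2-2d/5+3N\varrho^2)$.

The $K$ columns are independent and identically distributed, so we may symmetrize with independent signs $\varsigma_\theta$. The contraction lemma says that composition with a $\lambda$-Lipschitz function increases a Rademacher average by at most a factor $\lambda$ (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). Apply it to the ramp, separate the supremum over users, and apply it again to the logarithm on $[e^{-1},e]$. The expected uniform deviation is at most
$$2e\sum_i\mathbb E\sup_{g\in\mathcal G_i}\Big\langle\hat g,\frac1K\sum_\theta\varsigma_\theta\Phi(x_{i\theta})\Big\rangle\le\frac{2e^2}{\sqrt K}\sum_i(1+\varrho^2)^{m_i/2}.$$

Now average over $m_i\sim\mathrm{Binomial}(m,\nu)$. The hypotheses give $3N\varrho^2\le d/10$ and $m\nu\varrho^2\le d/10$. Hence
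$$\mathbb EF\le e^{2-3d/10}+2e^2n\,e^{d/20}\,2^{-d/2}.\tag{5}$$

**Step 3: stopping the likelihood ratio.** Condition on all features and the server's randomness. When user $i$ sends $z$, put
$$g_i(y)=\frac{dQ(\cdot\mid y)}{d\,\mathbb E_0Q(\cdot\mid Y)}(z)\in\mathcal G_i .$$
Set $g_i=1$ for users who have not spoken. At any time, the transcript likelihood ratio of $P_\theta$ against $P_0$ is $\prod_i\ell_{g_i}(x_{i\theta})$.

Let $B_\theta$ be the event that this ratio ever reaches $e^{d/5}$. At its first crossing, the ratio is at most $e^{d/5+1}$. Therefore
$$\mathbb P_\theta(B_\theta)\le e^{d/5+1}\,\mathbb P_0(B_\theta).$$
There are at most $n$ steps, so every transcript satisfies $K^{-1}\sum_\theta\mathbf 1_{B_\theta}\le nF$. Outside $B_\theta$, the final ratio is at most $e^{d/5}$. Removing the conditioning gives
$$\frac1K\sum_\theta\mathbb P_\theta(\hat\theta=\theta)\le e^{d/5+1}n\,\mathbb EF+\frac{e^{d/5}}K .$$
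Substitute (5) and use $\frac12\log2-\frac14>\frac1{11}$. ∎

### Proof of Lemma 3

Use one epoch for each $\delta=1,1/2,\dots$ exceeding $\alpha$. Each epoch has $n'\ge n/(CL)$ fresh users and $M=n'm$ features. We maintain a set $V$, initially $\mathcal H$, such that
$$f^*\in V,\qquad\mathcal E_U(h)\le\delta\quad\text{for all }h\in V .$$

Index by $j$ the epoch's features lying in $U$. The server chooses numbers $v_j\in[t,1]$ satisfying
$$\frac1M\sum_jv_j\mathbf 1\{h(X_j)\ne h'(X_j)\}\le C\delta\quad\text{for all }h,h'\in V,\tag{6}$$
$$\sum_{j\text{ owned by }i}\frac1{v_j}\le W:=C(ma+L/t)\quad\text{for every user }i.\tag{7}$$
These constraints involve only public information.

They are feasible w.h.p., because the unknown choice $v_j=|r(X_j)|\vee t$ satisfies them. Indeed, for $h\in V$,
$$\int_U(|r|\vee t)\mathbf 1\{h\ne f^*\}\,d\mu\le\delta+c_0t^{1+\gamma}\le C\delta .$$
Since $M\ge CdL/\alpha$, inequality (1) and the triangle inequality give (6). Bernstein's inequality gives (7).

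Independently for each user, the server selects at most one example, selecting $j$ with probability $1/(Wv_j)$. The user returns the randomized response $\widetilde Y_j$. Define
$$\widehat G(h)=\frac W{2M\kappa}\sum_{j\text{ selected}}v_j\widetilde Y_jh(X_j).$$
Given the features, $\widehat G(f^*)-\widehat G(h)$ has mean
$$\frac1M\sum_j|r(X_j)|\,\mathbf 1\{h(X_j)\ne f^*(X_j)\}.$$
The users' contributions are independent and bounded by $W/(M\kappa)$. By (6), their total variance is at most $CW\delta/(M\kappa^2)$.

The hypothesis gives $M\kappa^2\ge CWdL/\alpha$. Apply Bernstein's inequality, a union bound over at most $(M+1)^d$ label patterns, and then (1). W.h.p.,
$$|\widehat G(f^*)-\widehat G(h)-\mathcal E_U(h)|\le\delta/8\quad\text{for all }h\in V.\tag{8}$$
Retain the hypotheses whose score is within $\delta/8$ of the maximum over $V$. By (8), $f^*$ survives and every survivor has $\mathcal E_U(h)\le\delta/4$. After the last epoch, output any survivor. ∎

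### Proof of Lemma 4

Use the same values of $\delta$. Starting with $V=\mathcal H$ and $U=\varnothing$, maintain $f^*\in V$ and $\mathcal E_{U^c}(h)\le\delta$ for all $h\in V$.

At the start of an epoch, repeatedly look for $h,h'\in V$ such that
$$A=\{h\ne h'\}\setminus U\quad\text{satisfies}\quad\hat\mu(A)>3\delta/u,$$
and add $A$ to $U$. Permit at most $J$ additions over all epochs.

By (3), each added piece has $\mu(A)\ge\delta/u$. At every point of $A$, one of $h,h'$ disagrees with $f^*$. Thus
$$\int_A|r|\,d\mu\le2\delta\le2u\,\mu(A).$$
The pieces are disjoint, so $\int_U|r|\,d\mu\le2u\,\mu(U)$ at all times. At least half the mass of $U$ therefore has $|r|\le4u$. Assumption 1 gives
$$\mu(U)\le2c_0(4u)^\gamma .$$
This proves both asserted bounds on $U$. Each piece has mass at least $\alpha/u$, so the limit of $J$ additions is never reached.

When no further piece can be added, (3) gives $\mu(\{h\ne f^*\}\setminus U)\le7\delta/u$ for all $h\in V$. Take $m'=\lceil CdL/(u\alpha)\rceil$ fresh examples and set
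$$\widehat G(h)=\frac1{2m'}\sum_jY_jh(X_j)\mathbf 1\{X_j\notin U\}.$$
Apply (1) with $\omega=yf^*(x)\mathbf 1\{x\notin U\}$ and the sets $\{h\ne f^*\}$. This gives (8) with $U^c$ in place of $U$. The elimination rule of Lemma 3 then restores the invariant. There are at most $CL$ epochs. ∎

### Proof of Lemma 5

Use the $M\asymp nm$ features of half the users as a public pool. The other users answer questions, and the server ignores their features. Put $\tau=1/(100\lceil\log_2(2M)\rceil)$. Each answering user averages the indicators of their sets. By Hoeffding's inequality, w.h.p. all these averages are within $\tau$ of $q$ at every pool point.

The server maintains a distribution $\pi$ over the subsets of the pool picked out by the class. It is initially uniform. Write $q_\pi(x)=\pi\{A:x\in A\}$. For a collection $S$ of pairs $(x,z)$, where $x$ is a pool point and $z=\pm1$, put
$$v(S)=\max_{(x,z)\in S}z\,(q(x)-q_\pi(x)).$$

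**Testing.** To test $S$ at level $\lambda$, ask $\lceil CL/\kappa^2\rceil$ fresh users whether their estimate of $v(S)$ is at least $\lambda$. Take the majority of their randomized responses. If their true answers agree, the majority is correct w.h.p. Hence "yes" implies $v(S)\ge\lambda-\tau$, and "no" implies $v(S)<\lambda+\tau$.

**Finding a discrepancy.** Test all pairs at level $1/10$, and stop if the answer is no. Otherwise, proceed by bisection. Suppose $v(S)\ge\lambda$ is known, and test one half of $S$ at level $\lambda-\tau$. If the answer is yes, that half has value at least $\lambda-2\tau$. If it is no, the other half has value at least $\lambda$. After at most $\lceil\log_2(2M)\rceil$ bisections, we obtain a pair with
$$z\,(q(x)-q_\pi(x))\ge1/20 .$$

**Updating.** Multiply $\pi(A)$ by $\exp(z\mathbf 1_A(x)/20)$ and normalize. By Hoeffding's lemma, the KL divergence from the true law of the rule's output on the pool to $\pi$ decreases by at least $1/400-1/3200$. Initially it is at most $D\log(M+1)$. There are therefore at most $CDL$ updates, using at most $CDL^3/\kappa^2$ users.

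At termination, $|q_\pi-q|<1/8$ on the pool. By Hoeffding's inequality, there are $\lceil CL\rceil$ sets in the class whose average indicator is within $1/8$ of $q_\pi$ on the pool. Let $\hat A$ be the set where this average is at least $1/2$.

Both claimed inclusions hold at every pool point. The possible sets of violations form a class of complexity at most $CDL$, fixed independently of the pool. By (1), the set of violations has mass at most $CDL^2/M\le\alpha$. ∎

### Proof of Theorem 1

**Proof of the upper bound.** It suffices to obtain expected excess risk $C\alpha$, since rescaling $\alpha$ changes $m_*$ and $\Psi$ only by constant factors. Either hypothesis implies $nm\ge1/\alpha$, so failure events contribute at most $C\alpha$. Each stage below uses a separate constant fraction of the users.

*Users who can learn alone.* Suppose $m\ge CL^5m_*$, and take $u=t$ in Lemma 4. Then $J\le C$. By (1), the empirical measure of the features of one group of users satisfies (3) w.h.p. Condition on this measure.

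Each remaining user can run Lemma 4 on $\lceil CL^3\rceil$ disjoint blocks. Its output satisfies $\mathbb E\,\mathcal E(h)\le C\alpha$, because $\int_U|r|\,d\mu\le Ct^{1+\gamma}$. Apply Lemma 5 to $\{h=1\}$, with $D=d$, and predict $1$ exactly on $\hat A$. Outside the exceptional set, an error at $x$ implies $\mathbb P(h(x)\ne f^*(x))\ge1/4$. The excess risk is therefore at most $C\alpha$.

*General $m$.* For $u\in[t,1]$, splitting $\{t<|r|\le u\}$ into dyadic shells gives
$$\int_U\frac{d\mu}{|r|\vee t}\le\frac{\mu(U)}u+CL\,(t^{\gamma-1}+u^{\gamma-1}).\tag{9}$$
Set $u=\max\{t,CL^5d/(m\alpha)\}$.

If $u\ge1$, apply Lemma 3 to the whole space with $a=CL(t^{\gamma-1}+1)$. Here $u_m\ge1/(CL^5)$. Since $t^{\gamma-1}/\alpha=t^{-2}$, the required value of $N$ is at most $CL^C\Psi(m)$.

Suppose instead that $u<1$. Then $u_m\le u\le CL^5u_m$ and $m\ge1/\alpha$. Put
$$D=(2J+2)d\le Cdu^{1+\gamma}/\alpha\le CL^C\Psi(m).$$
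The hypothesis gives $N\ge CDL^3$ and $nm\ge CDL^2/\alpha$. In particular, (1) again supplies a measure satisfying (3), on which we condition.

Each user runs Lemma 4 on $\lceil CL^3\rceil$ blocks. Apply Lemma 5 separately to
$$A_+=\{h=1\}\setminus U\qquad\text{and}\qquad A_-=\{h=-1\}\setminus U .$$
Predict $1$ on $\hat A_+$ and $-1$ on $\hat A_-\setminus\hat A_+$. Let $\hat U$ be the remaining region.

For one run of Lemma 4, define
$$q_{\rm err}(x)=\mathbb P(x\notin U,\ h(x)\ne f^*(x)),\qquad q_{\rm abs}(x)=\mathbb P(x\in U).$$
Then $\int|r|q_{\rm err}\,d\mu\le2\alpha$ and $\int q_{\rm abs}\,d\mu\le Cu^\gamma$. Assumption 1 also gives
$$\int q_{\rm err}\,d\mu\le c_0t^\gamma+2\alpha/t\le Cu^\gamma .$$
Outside an exceptional set of mass $2\alpha$, a wrong prediction implies $q_{\rm err}\ge1/4$, and membership in $\hat U$ implies $q_{\rm err}+q_{\rm abs}>1/4$. Thus the excess risk outside $\hat U$ is at most $10\alpha$, and $\mu(\hat U)\le Cu^\gamma$.

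Finally, use Lemma 3 on $\hat U$. By (9), we may take $a=CL(t^{\gamma-1}+u^{\gamma-1})$. This again requires at most $CL^C\Psi(m)/\epsilon^2$ users.

**Proof of the lower bound.** Apply Lemma 1 to $x_0$ and $d$ points shattered by the stumps, with $\tau=8t$ and $w=\tau^\gamma/d$. Assumption 1 holds, and $dw\tau/4\ge2\alpha$. Successful learning therefore requires $N\min\{1,\Lambda\}>c_1d$. In particular, $N>c_1d$. If $m\le m_*$, then (2) gives $\Lambda\le Cdm/m_*$, and hence
$$N\ge cm_*/m.\tag{10}$$

Now suppose $m\le m_*/1920$. Choose any $s$ in the nonempty interval
$$8t\le s\le\min\{1/2,\ d/(240m\alpha)\}.\tag{11}$$
Use the family of Lemma 2 with $\nu=s^\gamma$ and $b=4\alpha/s^{1+\gamma}\le1/2$. Assumption 1 holds, and $m\nu s^2b=4ms\alpha\le d/60$.

Distinct stumps disagree on mass $2\nu b(1-b)\ge\nu b$. A classifier with excess risk below $2\alpha=s\nu b/2$ therefore identifies $\theta$ through its nearest stump. By Markov's inequality, a successful learner identifies $\theta$ with probability at least $1/2$.

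Suppose $N\le ds^{\gamma-1}/(720\alpha)$. Then Lemma 2 applies, and $n\le d/(\alpha\epsilon)^2$. Under the assumed lower bound on $d$, the identification probability is below $1/2$, a contradiction. Hence
$$N>\frac{ds^{\gamma-1}}{720\alpha}.$$
The two endpoints of (11) give $N\ge cd/t^2$ and $N\ge cdu_m^{\gamma-1}/\alpha$. Together with (10), these prove $N\ge c\Psi(m)$. ∎

### Proof of Theorem 2

**Proof of the upper bound.** Discard examples beyond $\lceil N^{(2+\gamma+\rho)/\rho}\rceil$ per user. This preserves $t_*$ and ensures $L\le C\log(en)$.

Put $t=CL^{4/\rho}t_*$. We may assume $t\le1$, since otherwise the claim is trivial. Partition $[0,1]^p$ into $d=\lceil t^{-1/\beta}\rceil^p$ equal cubes, and set $\alpha=t^{1+\gamma}$ and $w=t^\gamma/d$. The definition of $t_*$ gives
$$N\ge CL^4\min\Big\{\frac d{t^2}+\frac1{mwt^2},\ \ d+\frac d{mwt^2}\Big\},\tag{12}$$
with as large a constant as needed.

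Assign a separate batch of $n'\ge n/(CL)$ users to each scale $u=t,2t,4t,\dots\le1$. For that batch, write
$$M=n'm,\qquad k=\Big\lceil\frac{M\alpha}{ud}\Big\rceil,\qquad\lambda=\frac k{n'} .$$
Then $\lambda u^2\ge mwt^2$. By (12), we also have $M\alpha/(ud)\ge L$.

*Step 1: choosing which averages to estimate.* Randomly permute the batch's features, and make all choices in this step from the permuted list. Conditionally on that list, its entries are assigned to the users' slots uniformly at random.

Let $\phi(x)\in\mathbb R^{p_*}$ list the monomials of degree at most $\lfloor\beta\rfloor$. For a set $S$ of examples, let $\phi_S$ and $r_S$ denote the averages of $\phi$ and $r$ over $S$.

Consider a cube containing at least $k$ features. Among the vectors $\phi_S$ from its $k$-element subsets, choose a basis $\phi_{S_1},\phi_{S_2},\dots$ of their span with maximum volume. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, all these averages lie in
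$$Z=\Big\{\sum_lc_l\phi_{S_l}:|c_l|\le1\Big\}.$$
The set $Z$ is an intersection of $2p_*$ closed half-spaces. Each excludes fewer than $k$ of the cube's feature vectors, since otherwise their average would also be excluded.

Call $x$ exceptional if its cube contains fewer than $k$ features or if $\phi(x)\notin Z$. Within each cube, the exceptional set belongs to a class of bounded complexity and contains at most $2p_*k$ sample points. Apply (1) and sum over cubes. W.h.p., the full exceptional set $E_u$ satisfies
$$\mu(E_u)\le Cd(k+L)/M\le C\alpha/u.\tag{13}$$

Suppose each selected $r_{S_l}$ is estimated within $u$. For $x\notin E_u$, write $\phi(x)=\sum_lc_l\phi_{S_l}$ and define $\hat r_u(x)=\sum_lc_l\hat r_{S_l}$. This formula reproduces polynomials. Since $r$ is within $Ct$ of a polynomial on the cube,
$$|\hat r_u(x)-r(x)|\le Cu\qquad\text{for all }x\notin E_u.\tag{14}$$

*Step 2: estimating the averages.* There are at most $p_*d$ selected sets, and each example belongs to at most $p_*$ of them. We give two methods. Both use the fact that the usual Chernoff and Hoeffding bounds hold for sampling without replacement (Hoeffding, 1963).

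(a) *Reporting one label.* W.h.p., each user owns at most $W=C(\lambda d+L)$ pairs consisting of an example and a selected set containing it. Select at most one pair per user, each with probability $1/W$, and request a randomized response for its label. Estimate $r_S$ by $W/(k\kappa)$ times the sum of the reports for $S$.

Given the features and the permutation, this estimate is unbiased. Its variance is at most $W/(k\kappa^2)$, and its summands are bounded by $W/(k\kappa)$. Bernstein's inequality gives error at most $u$ w.h.p. if $k\kappa^2u^2\ge CLW$. It therefore suffices that
$$N\ge CL^3\Big(\frac d{u^2}+\frac1{\lambda u^2}\Big).\tag{15}$$

(b) *Reporting an average.* Suppose $\lambda\ge C_2L$ for a large constant $C_2$. Assign $\lfloor n'/(p_*d)\rfloor$ users to each set $S$, according to their indices. W.h.p., each has at least $\lfloor\lambda/2\rfloor$ examples in $S$. Let $\bar Y_i$ average the labels of the first $\lfloor\lambda/2\rfloor$ of them.

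For any fixed group of $g$ of these users, including a single user, the examples used form a uniform sample without replacement from $S$. Their average of $\bar Y_i$ is thus within $\sigma/\sqrt g$ of $r_S$ w.h.p., where $\sigma=C\sqrt{L/\lambda}$. Choose $C_2$ so that $\sigma\le8/9$.

We use reports modulo successively smaller periods, an idea used for one-round localization by Joseph et al. (2019). For each $\Delta=8,4,2,\dots$ with $\Delta\ge9\sigma$, and each $\zeta\in\{0,\Delta/2\}$, assign a separate group of $g\ge n/(CL^2d)$ users. They apply randomized response to the fractional part of $(\bar Y_i-\zeta)/\Delta$. All reports are sent at once.

The server decodes from the largest period to the smallest. Before period $\Delta$, it maintains an estimate within $\Delta/8$ of $r_S$, starting with zero. One of the two grids $\zeta+\Delta\mathbb Z$ is at distance at least $\Delta/4$ from that estimate. Every $\bar Y_i$ lies within $\Delta/8+\Delta/9<\Delta/4$ of the estimate, and hence in the same known grid cell. The reports for that grid therefore estimate $r_S$ with error at most
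$$C\Delta\sqrt{\frac L{g\kappa^2}}+\frac\sigma{\sqrt g}\le C\Delta\sqrt{\frac L{g\kappa^2}} .$$
If $g\kappa^2\ge CL$, this is at most $\Delta/16$, which continues the induction. The last period is below $18\sigma$, so the final error is at most $CL/\sqrt{\lambda g\kappa^2}$. It is at most $u$ provided
$$N\ge CL^4d\Big(1+\frac1{\lambda u^2}\Big).\tag{16}$$

If $\lambda<C_2L$, then (16) with a large enough constant implies (15), and we use method (a). Thus either (15) or (16) suffices for every $\lambda$. Since $u\ge t$ and $\lambda u^2\ge mwt^2$, one of them follows from (12).

*Step 3: classification.* At $x$, use the sign of $\hat r_u(x)$ for the smallest scale with $x\notin E_u$. If there is no such scale, predict arbitrarily.

By (14) and Assumption 1, points classified at scale $t$ contribute at most $C\alpha$ to the excess risk. A point misclassified at a scale $u>t$ lies in $E_{u/2}$ and has $|r|\le Cu$. By (13), each such scale also contributes at most $C\alpha$. Points with no available scale have mass at most $C\alpha$, because the largest scale exceeds $1/2$. Including failure events, the expected excess risk is at most $CL\alpha$.

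**Proof of the lower bound.** Put $\tau=c't_*/\log(eN)$ for a sufficiently small constant $c'$. Let $G=\lfloor\tau^{-1/\beta}\rfloor$, $d=G^p$ and $w=\tau^\gamma/d$. Let $x_1,\dots,x_d$ be the centers of a regular partition of $[0,1/2]^p$, and let $x_0=(1,\dots,1)$.

Choose a smooth bump $\varphi$ with values in $[0,1]$, supported in $(-1/4,1/4)^p$, with $\varphi(0)=1$. Choose a smooth $\varphi_0$ with values in $[0,1]$ that vanishes on $[0,1/2]^p$ and equals one at $x_0$. The functions
$$r_\sigma(x)=-\varphi_0(x)+\tau\sum_j\sigma_j\varphi(G(x-x_j))$$
have Hölder norms bounded in terms of $\beta,p$, because $\tau G^\beta\le1$. The distributions of Lemma 1 also satisfy Assumption 1, so they belong to $\mathcal P_{\gamma,\beta}$.

It remains to verify $N\min\{1,\Lambda\}\le c_1d$. This is immediate if $N\le c_1d$, which covers the case $t_*=N^{-1/\rho}$. Assume from now on that $N>c_1d$. Below, $c''$ can be made arbitrarily small by decreasing $c'$.

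If the first term defines $t_*$, then $Nmw\tau^2\le c''$. The first bound in (2) gives $N\Lambda\le Cc''d$.

If the middle term defines $t_*$, then
$$N\tau^2\log(ed)\le c''d\qquad\text{and}\qquad Nmw\tau^2\le c''d .$$
For the first inequality, we used $\log(ed)\le C(\log(eN)+\log(1/c'))$, which follows from $t_*\ge N^{-1/\rho}$. Since $N>c_1d$, the exponent in the second bound of (2) is at most one for small $c''$. That bound again gives $N\Lambda\le Cc''d$.

Lemma 1 now yields expected excess risk at least $dw\tau/4=\tau^{1+\gamma}/4$, as required. ∎
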